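# The Price of an Unknown Cost in Minimax Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax adaptive control on cones allows the cost to be as uncertain as the dynamics. This paper asks what adaptation can achieve when the linear plant is known and only the cost is not. Suppose the cost matrix lies in the convex hull of $k$ positive definite matrices. Then one deterministic controller has a worst-case $\ell_2$-gain at most $\sqrt{2\ln k}+\sqrt3$ times that of a designer who is told the matrix. As a bound over all plants, this factor is optimal up to an additive constant, while the optimal factor for linear controllers is exactly $\sqrt k$. For state feedback and gain levels above the bound, the Bellman equation is solved exactly in terms of Riccati equations.

## I. Introduction

This paper concerns adaptive control of plants with known dynamics, where the uncertainty lies in how performance is measured.

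**General Problem:** *Let $A,B,C$ be given, together with*
$$\mathcal M=\operatorname{conv}\{M_1,\dots,M_k\},\qquad \mathcal W=\operatorname{conv}\{W_1,\dots,W_\ell\},$$
*where $M_i\succ0$ and $W_j\succeq0$. Find a control law $u_t=\mu_t(y_0,\dots,y_t)$ for*
$$x_{t+1}=Ax_t+Bu_t+W^{1/2}w_t,\qquad y_t=Cx_t,\qquad x_0=0 \tag{1}$$
*such that*
$$\sum_{t=0}^{T-1}|(x_t,u_t)|_M^2\le\gamma^2\sum_{t=0}^{T-1}|w_t|^2 \tag{2}$$
*for all $T$, all disturbances and all $(M,W)\in\mathcal M\times\mathcal W$.*

In [1], an unknown triple $(A,B,M)$ is represented by one element of a cone, so cost and dynamics are treated alike. Unlike the dynamics, however, the cost leaves no trace in the measurements. Is adaptation of any use when $M$ is the only unknown, and how much is lost by not knowing it?

Let $\gamma(\mu,M,W)$ be the smallest $\gamma$ for which (2) always holds with the given $\mu,M,W$. Define
$$\gamma_0:=\sup_{M,W}\inf_\mu\gamma(\mu,M,W),\qquad \gamma_{\rm ad}:=\inf_\mu\sup_{M,W}\gamma(\mu,M,W),$$
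and define $\gamma_{\rm lin}$ like $\gamma_{\rm ad}$, with $\mu$ restricted to linear, possibly time-varying, laws. Thus $\gamma_0$ is the guarantee of a designer who is told $(M,W)$. With
$$\bar\kappa_k:=\sqrt{2\ln k}+\sqrt3,\qquad \kappa_k:=\min\{\sqrt k,\bar\kappa_k\},\qquad \rho_k:=\max\{1,\sqrt{2\ln k}-6\},$$
it will be proved that
$$\gamma_0\le\gamma_{\rm ad}\le\kappa_k\kappa_\ell\,\gamma_0,\qquad \gamma_{\rm lin}\le\sqrt{k\ell}\,\gamma_0$$
for every plant, regardless of its order. The factor $\sqrt{k\ell}$ cannot be reduced. If $k=\ell$ or $\min\{k,\ell\}=1$, the factor $\kappa_k\kappa_\ell$ cannot be reduced below $\rho_k\rho_\ell$. The worst ratios over all plants are therefore as follows.

| Unknown | $\sup\gamma_{\rm ad}/\gamma_0$ | $\sup\gamma_{\rm lin}/\gamma_0$ |
|---|---|---|
| cost only ($\ell=1$) | $\sqrt{2\ln k}+O(1)$ | $\sqrt k$ |
| both weights ($\ell=k$) | $2\ln k+O(\sqrt{\ln k})$ | $k$ |

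The first row remains valid in the setting of [1]:

**Special problem — State Feedback:** *Solve the General Problem for $C=I$ and $\mathcal W=\{I\}$.*

Here, for $k\ge2$, every gain above $\bar\kappa_k\gamma_0$ is attained by a simple law. It records the $k$ accumulated costs, selects the currently worst weighting from an entropy ball, and applies the standard $H_\infty$ feedback for that weighting.

## II. Notation

The Euclidean norm is $|x|$, the sum of absolute values of the entries is $|x|_1$, and $|x|_M^2=x^\top Mx$. For a vector $e=(e^1,\dots,e^k)$ partitioned into blocks, put $\|e\|_\infty=\max_i|e^i|$ and $\|e\|_1=\sum_i|e^i|$. These two norms are dual. For $\theta\in\mathbb R^k_+$, put $M_\theta=\sum_i\theta_iM_i$.

A function $\Phi$ is called *$\kappa$-smooth* if it is convex, differentiable and
$$\Phi(e+h)\le\Phi(e)+\langle\nabla\Phi(e),h\rangle+\kappa^2\|h\|_\infty^2\quad\text{for all }e,h.$$
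A function $\Psi$ is called *$\lambda$-convex* if for each $w$ there is $g$ with
$$\Psi(w+\delta)\ge\Psi(w)+\langle g,\delta\rangle+\lambda^{-2}\|\delta\|_1^2\quad\text{for all }\delta.$$

A change of variables turns the General Problem into a single norm inequality. Choose any factorizations $W_j=G_jG_j^\top$ and consider
$$x_{t+1}=Ax_t+Bu_t+\sum_jG_jw^j_t,\qquad y_t=Cx_t,\qquad x_0=0. \tag{3}$$
For a horizon $T$, let $w^j=(w^j_t)_{t<T}$ and $e^i=(M_i^{1/2}(x_t,u_t))_{t<T}$. Then
$$e=Ew+Fu$$
for linear maps $E,F$, and $F$ is injective.

If $W=\sum_j\alpha_jW_j$, polar decomposition shows that each of $W^{1/2}$ and $[\sqrt{\alpha_1}G_1\ \cdots\ \sqrt{\alpha_\ell}G_\ell]$ equals the other times a contraction. Hence the disturbance terms produced in (1) with energy at most $r^2$ are those produced in (3) with $\sum_j|w^j|^2/\alpha_j\le r^2$, where $0/0=0$. The minimum of this sum over the simplex is $\|w\|_1^2$. Consequently, (2) holds for all $(M,W)$ if and only if (3) satisfies
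$$\|e\|_\infty\le\gamma\|w\|_1 . \tag{4}$$

Finally, let $\mathcal N_t$ be the space of those $w$ that give $y_0=\dots=y_t=0$ when $u=0$. Let $\mathcal U_t$ be the space of inputs that vanish before time $t$. Note that $\mathcal N_0$ contains all disturbances.

## III. Background

Work on minimax adaptive control has mainly concerned unknown dynamics; see [1]–[4]. The linear quadratic formulation in [1] includes unknown costs and relates solvability to a Bellman equation. It does not compare the achievable gain with that of an informed designer.

For a known plant and a single quadratic cost, nonlinear controllers are no better than linear ones [5]. The optimal gain is then given by Arveson's distance formula [6], [7], which corresponds to the case $k=\ell=1$ of Theorem 1 below. Multiobjective $H_\infty$ design is usually carried out over linear controllers [8]. Nonlinear feedback is known to help for peak-to-peak gain [9], and switching between controllers designed for different frequency bands is studied in [10]. Nonquadratic costs that are additive over time are treated in [11]. The norm in (4) is not of that kind.

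Several ideas below are borrowed. Steering a vector of accumulated costs goes back to Blackwell [12]. Acting on the worst disturbance consistent with the data is the certainty equivalence principle of [13]. Smooth potentials, and factors of order $\sqrt{\ln k}$, are familiar from martingale inequalities and online learning [14]–[16]. The closest earlier gain bound that I know is for the $p$-norm LMS filter [17], which gives a factor $\sqrt{p-1}$ in linear regression. The contribution here is a bound of this kind for feedback control of arbitrary linear plants, relative to the informed optimum and with a sharp leading constant.

## IV. Solution to the General Problem

**Theorem 1.** *Given the data of the General Problem and $\gamma>0$, these two statements are equivalent:*

*(i) For each $(M,W)\in\mathcal M\times\mathcal W$, some control law has $\gamma(\mu,M,W)\le\gamma$.*

*(ii) For all $0\le t<T$ and $\delta\in\mathcal N_t$, there is $\nu\in\mathcal U_{t+1}$ with $\|E\delta+F\nu\|_\infty\le\gamma\|\delta\|_1$.*

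*When they hold, one control law has gain at most $\kappa_k\kappa_\ell\gamma$ for all $(M,W)$, and one linear law has gain at most $\sqrt{k\ell}\,\gamma$ for all $(M,W)$.*

The proof uses two lemmas. The first enlarges the simplex of weights so that the worst-case cost becomes smooth. For compact convex $\Theta\subset\mathbb R^k_+$, let $\Phi_\Theta(e):=\max_{\theta\in\Theta}\sum_i\theta_i|e^i|^2$. For $k\ge2$, put $a:=\sqrt{\tfrac32\ln k}$, $b:=a+\ln k$ and
$$\Theta_k:=\Big\{\theta\in\mathbb R_+^k:\ \sum_i\theta_i(b+\ln\theta_i)\le b\Big\}. \tag{5}$$

**Lemma 2.** *The set $\Theta_k$ contains the unit simplex, and $|\theta|_1\le\bar\kappa_k^2$ on $\Theta_k$. The function $\Phi_{\Theta_k}$ is $\bar\kappa_k$-smooth, whatever the dimensions of the blocks.*

*Proof.* The first claim holds because $\ln\theta_i\le0$ on the simplex. For $\theta\in\Theta_k$ and $m=|\theta|_1$, Jensen's inequality gives $m(a+\ln m)\le b$. Since $b/a\ge1$, this implies $m\le b/a$. The second claim follows from
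$$2b+3b/a=2\ln k+4a+3=\bar\kappa_k^2 .$$

Write $\Phi=\Phi_{\Theta_k}$. For $\sigma>0$ and scalars $s,\vartheta\ge0$,
$$\vartheta s\le\sigma\vartheta(b+\ln\vartheta)+\sigma\exp(s/\sigma-b-1),$$
with equality when $\vartheta=\exp(s/\sigma-b-1)$. Therefore
$$\Phi(e)\le\Phi^\sigma(e):=\sigma b+\sigma\sum_i\exp\big(|e^i|^2/\sigma-b-1\big).$$
Fix $e\ne0$ and put $\theta_i=\exp(|e^i|^2/\sigma-b-1)$. The sum in (5) tends to $+\infty$ as $\sigma\to0$ and is negative for large $\sigma$. Choose $\sigma$ so that it equals $b$. Then $\theta\in\Theta_k$ and $\Phi(e)=\Phi^\sigma(e)$. Half the second derivative of $\Phi^\sigma$ at $e$ in direction $h$ is
$$\begin{aligned}\sum_i\theta_i\Big(|h^i|^2+\frac2\sigma\langle e^i,h^i\rangle^2\Big)
&\le\|h\|_\infty^2\sum_i\theta_i\big(3+2(b+\ln\theta_i)\big)\\
&\le(3b/a+2b)\|h\|_\infty^2=\bar\kappa_k^2\|h\|_\infty^2 .\end{aligned}$$
At the origin we have instead $0\le\Phi(h)\le\bar\kappa_k^2\|h\|_\infty^2$.

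A convex function is differentiable wherever a differentiable function touches it from above, so $\Phi$ is differentiable. The estimates also show that the continuous function
$$\tau\mapsto\Phi(e+\tau h)-\bar\kappa_k^2\|h\|_\infty^2\tau^2$$
has nonpositive upper symmetric second derivative everywhere. It is therefore concave, and its tangent at $\tau=0$ gives the required inequality. $\square$

The second lemma concerns a game in which the controller sees the whole disturbance in advance. It shows that the controller can commit to its next input without this information and lose nothing.

**Lemma 3.** *Let $\mathcal N$ and $\mathcal U'\subseteq\mathcal U$ be subspaces such that each $\delta\in\mathcal N$ admits $\nu\in\mathcal U'$ with $\|E\delta+F\nu\|_\infty\le\gamma\|\delta\|_1$. Let $\Phi$ be $\kappa$-smooth, $\Psi$ be $\lambda$-convex and $\Gamma>\kappa\lambda\gamma$. Fix $\bar e$ and suppose that*
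$$J(w,u):=\Phi(\bar e+Ew+Fu)-\Gamma^2\Psi(w)$$
*tends to $+\infty$ with $|u|$ for each $w$. Then $\min_{u\in\mathcal U}J(w,u)$ is strongly concave in $w$ on any translate $\mathcal C$ of $\mathcal N$. If $\hat w$ is its maximizer on $\mathcal C$ and $\hat u$ minimizes $J(\hat w,\cdot)$ on $\mathcal U$, then*
$$\max_{w\in\mathcal C}\ \min_{u\in\hat u+\mathcal U'}J(w,u)=\max_{w\in\mathcal C}\ \min_{u\in\mathcal U}J(w,u). \tag{6}$$

*Proof.* Put $\phi(w):=\min_{u\in\mathcal U}\Phi(\bar e+Ew+Fu)$. Fix $w\in\mathcal C$ and a minimizer $u$. Let $e=\bar e+Ew+Fu$ and $f=\nabla\Phi(e)$. Optimality gives $\langle f,F\nu\rangle=0$ for all $\nu\in\mathcal U$. Hence, for $\delta\in\mathcal N$,
$$\begin{aligned}\phi(w)+\langle f,E\delta\rangle&\le\phi(w+\delta)\\
&\le\min_{\nu\in\mathcal U'}\Phi(e+E\delta+F\nu)\\
&\le\phi(w)+\langle f,E\delta\rangle+\kappa^2\gamma^2\|\delta\|_1^2,\end{aligned} \tag{7}$$
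where the first step uses convexity and the last uses smoothness. The increment of $\phi-\Gamma^2\Psi$ from $w$ to $w+\delta$ is thus at most a linear function of $\delta$ minus $(\Gamma^2\lambda^{-2}-\kappa^2\gamma^2)\|\delta\|_1^2$. This proves strong concavity.

Now take $(w,u)=(\hat w,\hat u)$. Maximality of $\hat w$ and the first inequality of (7) give
$$\psi(\delta):=\Gamma^2\big(\Psi(\hat w+\delta)-\Psi(\hat w)\big)-\langle f,E\delta\rangle\ge0\quad\text{on }\mathcal N .$$
For $0<\tau<1$, the $\lambda$-convexity of $\Psi$ at $\hat w+\tau\delta$ gives
$$0\le\psi(\tau\delta)\le\tau\psi(\delta)-\tau(1-\tau)\Gamma^2\lambda^{-2}\|\delta\|_1^2 .$$
Divide by $\tau$ and let $\tau\to0$ to get $\psi(\delta)\ge\kappa^2\gamma^2\|\delta\|_1^2$. Together with the last inequality of (7), this yields
$$\min_{u\in\hat u+\mathcal U'}J(\hat w+\delta,u)\le J(\hat w,\hat u).$$
Equality holds at $\delta=0$, so (6) follows. $\square$

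*Proof of Theorem 1.* Assume (i) and let $\delta\in\mathcal N_t$. By Section II, its effect can be produced in (1) with some $W\in\mathcal W$ and energy at most $\|\delta\|_1^2$. For $\theta$ in the simplex, take a law with gain at most $\gamma$ for $(M_\theta,W)$. Since $M_\theta\succ0$, this law answers zero measurements with zero inputs. By induction on time, its response to $\delta$ lies in $\mathcal U_{t+1}$. Therefore
$$\max_\theta\min_{\nu\in\mathcal U_{t+1}}\sum_i\theta_i\big|(E\delta+F\nu)^i\big|^2\le\gamma^2\|\delta\|_1^2 .$$
The sum is linear in $\theta$, and convex and coercive in $\nu$. The minimax theorem gives (ii).

Next assume (ii). Fix $T$ and $\Gamma>\kappa_k\kappa_\ell\gamma$. Let $\Phi(e)=|e|^2$ if $\kappa_k=\sqrt k$, and $\Phi=\Phi_{\Theta_k}$ otherwise. In both cases $\Phi$ is $\kappa_k$-smooth. Let $\tilde\Phi$ be the corresponding function of $\ell$ blocks and put
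$$\Psi(w):=\max_f\big(2\langle f,w\rangle-\tilde\Phi(f)\big).$$
Then
$$\|e\|_\infty^2\le\Phi(e)\le\kappa_k^2\|e\|_\infty^2,\qquad \kappa_\ell^{-2}\|w\|_1^2\le\Psi(w)\le\|w\|_1^2. \tag{8}$$
If $f$ attains the maximum at $w$, then $\nabla\tilde\Phi(f)=2w$. Testing the maximum at $w+\delta$ with $f+h$ gives
$$\Psi(w+\delta)\ge\Psi(w)+2\langle f,\delta\rangle+2\langle h,\delta\rangle-\kappa_\ell^2\|h\|_\infty^2 .$$
Maximization over $h$ shows that $\Psi$ is $\kappa_\ell$-convex.

At time $t$, the inputs $u_0,\dots,u_{t-1}$ have been applied. The disturbances consistent with $y_0,\dots,y_t$ form a translate $\mathcal C_t$ of $\mathcal N_t$. Define
$$J_t(w):=\min_{u_t,\dots,u_{T-1}}\Phi(Ew+Fu)-\Gamma^2\Psi(w).$$
The controller maximizes $J_t$ over $\mathcal C_t$ and applies the first element $u_t$ of a corresponding minimizing input sequence. Lemma 3, with $\mathcal U=\mathcal U_t$, $\mathcal U'=\mathcal U_{t+1}$ and $\bar e$ the response to past inputs, gives
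$$\max_{\mathcal C_t}J_{t+1}=\max_{\mathcal C_t}J_t .$$
The sets $\mathcal C_t$ decrease and contain the true disturbance $w$. Hence
$$\|e\|_\infty^2-\Gamma^2\|w\|_1^2\le J_T(w)\le\max J_0\le0,$$
where the last step uses (8) and (ii) with $t=0$. This is (4) with gain $\Gamma$ on the horizon $T$.

The same argument applies with $\Phi(e)=|e|^2$, $\Psi(w)=|w|^2$ and $\Gamma>\sqrt{k\ell}\,\gamma$. All optimization problems are then quadratic with unique solutions, so the law is linear.

To remove the horizon, let
$$\bar y_t:=y_t-\sum_{s<t}CA^{t-1-s}Bu_s ,$$
which depends on the disturbance only. Every control law can be rewritten as $u_t=q_t(\bar y_0,\dots,\bar y_t)$ and conversely, with linearity preserved. Let $q^T$ be the law constructed with $\Gamma=\kappa_k\kappa_\ell\gamma+1/T$. Padding disturbances with zeros shows that it also meets its bound on shorter horizons. Since $M_1\succ0$, the sequence $\big(q_t^T(\bar y_0,\dots,\bar y_t)\big)_{T>t}$ is bounded for each argument that can occur. Its pointwise limit along a fixed free ultrafilter defines a law with gain at most $\kappa_k\kappa_\ell\gamma$ on every horizon. The linear case is identical, since limits of linear maps are linear.

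Finally, by Section II, condition (ii) is inherited by the problem with the singleton sets $\{M\}$ and $\{W\}$. Since $\kappa_1=1$, the construction applied to that problem gives (i). $\square$

*Remark 1.* Randomization, which provides exploration in [1], gives nothing here. Suppose that a randomized law meets (2) in expectation for each fixed disturbance. Write it as $u_t=q_t(\bar y_0,\dots,\bar y_t)$ and replace $q_t$ by its mean. By Jensen's inequality, the resulting deterministic law also meets (2).

## V. The State Feedback Special Case

Let $C=I$, $\mathcal W=\{I\}$ and $k\ge2$. Collect the stage costs in the vector $c(x,u):=(|(x,u)|^2_{M_i})_{i=1}^k$. Given a gain level $\Gamma$, consider the Riccati iteration that starts from $P_{\theta,0}=0$ and is defined by
$$|x|^2_{P_{\theta,T+1}}=\min_u\max_w\Big(|(x,u)|^2_{M_\theta}+|Ax+Bu+w|^2_{P_{\theta,T}}-\Gamma^2|w|^2\Big). \tag{9}$$
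Denote its limit by $P_\theta$. With $P_\theta$ on the right hand side, write the inner maximum as $|(x,u)|^2_{Q_\theta}$ and the minimizer as $u=-K_\theta x$. Put $K_0=0$.

**Theorem 4.** *Suppose that $\gamma_0<\infty$ and $\Gamma>\bar\kappa_k\gamma_0$. Then $P_\theta$ exists and is continuous on $\Theta_k$, and*
$$V(x,z):=\max_{\theta\in\Theta_k}\big(\theta^\top z+|x|^2_{P_\theta}\big)$$
*solves the Bellman equation*
$$V(x,z)=\min_u\max_w\Big[V\big(Ax+Bu+w,\ z+c(x,u)\big)-\Gamma^2|w|^2\Big] \tag{10}$$
*for all $x$ and all $z\in\mathbb R^k_+$. With any choice of maximizers, the law*
$$\begin{aligned}u_t&=-K_{\theta_t}x_t,\qquad \theta_t\in\arg\max_{\theta\in\Theta_k}\big(\theta^\top z_t+|x_t|^2_{P_\theta}\big),\\ z_{t+1}&=z_t+c(x_t,u_t),\qquad z_0=0\end{aligned} \tag{11}$$
*has gain at most $\Gamma$ for every $M\in\mathcal M$.*

*Remark 2.* Put $S_\theta=\operatorname{diag}\{M_\theta,0\}-\Gamma^2[A\ \ B\ \ {-I}]^\top[A\ \ B\ \ {-I}]$. By (10), the family $\{(S_\theta,Q_\theta):\theta\in\Theta_k\}$ satisfies the Bellman identity of [1, Theorem 2] for data matrices $Z\succeq0$, with deterministic inputs. Thus, once the simplex is enlarged to $\Theta_k$, the pairs belonging to known costs are all that is needed.

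*Proof.* Choose $\gamma>\gamma_0$ with $\Gamma>\bar\kappa_k\gamma$. Then (ii) of Theorem 1 holds. For trajectories starting at $x_0=x$, define
$$V_{\Theta,T}(x,z):=\sup_w\min_u\max_{\theta\in\Theta}\Big[\theta^\top\Big(z+\sum_{t<T}c(x_t,u_t)\Big)-\Gamma^2|w|^2\Big], \tag{12}$$
where $u$ and $w$ are whole sequences. This value is nondecreasing in $T$.

Let $\Theta$ be either $\Theta_k$ or a single nonzero point of $\Theta_k$. In both cases $\Phi_\Theta$ is $\bar\kappa_k$-smooth by Lemma 2. Append the coordinate $\sqrt{z_i}$ to $e^i$, and let $\bar e$ consist of these coordinates and the response to $x$. Fixing $u_0$ before $w$ is chosen cannot lower the value in (12). Lemma 3, with $\Psi(w)=|w|^2$ and the spaces $\mathcal N_0$ and $\mathcal U_1\subseteq\mathcal U_0$, provides a choice of $u_0$ that does not raise it. Hence
$$V_{\Theta,T+1}(x,z)=\min_u\sup_w\Big[V_{\Theta,T}\big(Ax+Bu+w,\ z+c(x,u)\big)-\Gamma^2|w|^2\Big]. \tag{13}$$

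Apply (ii) with $t=0$ to the disturbance $(x,w_0,\dots,w_{T-1})$, which first moves the state from $0$ to $x$. This gives an input for which all $k$ costs are at most $\gamma^2(|x|^2+|w|^2)$. So, for every $\theta\in\mathbb R_+^k$,
$$0\le V_{\{\theta\},T}(x,0)\le|\theta|_1\gamma^2|x|^2\quad\text{if }|\theta|_1\gamma^2\le\Gamma^2. \tag{14}$$
On $\Theta_k$ we have $|\theta|_1\gamma^2<\Gamma^2$. By induction, (13) for a singleton is the iteration (9), and
$$V_{\{\theta\},T}(x,z)=\theta^\top z+|x|^2_{P_{\theta,T}}.$$
Thus $P_{\theta,T}$ increases to a limit $P_\theta\prec\Gamma^2I$. Passing to the limit in (9) gives $\min_u|(x,u)|^2_{Q_\theta}=|x|^2_{P_\theta}$.

For continuity, fix $x$ and put $p(\theta):=\sup_TV_{\{\theta\},T}(x,0)$. Continuity at $0$ follows from (14). For nonzero $\theta\in\Theta_k$, the function $s\mapsto p(s\theta)$ is a supremum of affine functions of $s>0$. It is finite near $s=1$ by (14), and hence continuous there. For $\theta'$ close to $\theta$ we have $(1-\varepsilon)M_\theta\preceq M_{\theta'}\preceq(1+\varepsilon)M_\theta$, so $p(\theta')$ lies between $p((1-\varepsilon)\theta)$ and $p((1+\varepsilon)\theta)$. This proves continuity.

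The minimax theorem allows $\min_u$ and $\max_\theta$ to be exchanged in (12). Hence $V_{\Theta_k,T}=\sup_{\theta\in\Theta_k}V_{\{\theta\},T}$, which increases to $V$.

Fix $(x,z)$ and let $u^{(T)}$ attain the minimum in (13) for $\Theta=\Theta_k$. For all $S\le T$, $\theta\in\Theta_k$ and $w$,
$$\theta^\top\big(z+c(x,u^{(T)})\big)+|Ax+Bu^{(T)}+w|^2_{P_{\theta,S}}-\Gamma^2|w|^2\le V(x,z).$$
In particular, $u^{(T)}$ is bounded. Pass to a cluster point $\bar u$, let $S\to\infty$ and maximize over $w$ to get
$$\theta^\top z+|(x,\bar u)|^2_{Q_\theta}\le V(x,z)\quad\text{for all }\theta\in\Theta_k. \tag{15}$$
The right hand side of (10) equals $\min_u\max_\theta(\theta^\top z+|(x,u)|^2_{Q_\theta})$, which is at least $V(x,z)$. By (15), equality is attained at $\bar u$. This proves (10).

If $\theta\ne0$ is a maximizer in the definition of $V$, then (15) gives $|(x,\bar u)|^2_{Q_\theta}\le|x|^2_{P_\theta}$. Since $Q_\theta\succ0$, it follows that $\bar u=-K_\theta x$. If $\theta=0$ is a maximizer, then $x=0$ and $z=0$, and (15) gives $\bar u=0$. So (11) always attains the minimum in (10). Summation over time gives
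$$\max_i\,(z_T)_i\le V(x_T,z_T)\le\Gamma^2\sum_{t<T}|w_t|^2 .\qquad\square$$

## VI. Examples with Matching Lower Bounds

**Theorem 5.** *Let $\varepsilon>0$.*

*(a) For all $k,\ell$, some instance of the General Problem has $\gamma_0\le1+\varepsilon$ and $\gamma_{\rm lin}\ge\sqrt{k\ell}$.*

*(b) If $k=\ell$ or $\min\{k,\ell\}=1$, some instance has $\gamma_0\le1+\varepsilon$ and $\gamma_{\rm ad}\ge\rho_k\rho_\ell$.*

*For $\ell=1$, both instances can be chosen with $C=I$ and $\mathcal W=\{I\}$.*

Part (b) needs a small set of sign vectors whose symmetric convex hull contains a large cube. The following is a quantitative variant of the threshold for random sign polytopes in [18].

**Lemma 6.** *For every $k$ there are $N$ and $h^1,\dots,h^k\in\{\pm1\}^N$ with*
$$\max_i|\langle h^i,v\rangle|\ge\rho_k|v|_1/\sqrt N\quad\text{for all }v\in\mathbb R^N.$$

*Proof.* Put $s=\sqrt{2\ln k}$. If $s\le39$, take $N=1+\lfloor\log_2k\rfloor$ and include all sign vectors with first entry $1$. The maximum is then $|v|_1$, and $\sqrt N\ge\max\{1,s/\sqrt{2\ln2}\}\ge\rho_k$.

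If $s>39$, put $r=s-6$, $N=\lceil s^4\rceil$ and $\eta=r/\sqrt N\le1/2$. Fix $v\ne0$ and signs $\sigma_j$ with $\sigma_jv_j=|v_j|$. Let $\mathbb P$ be the uniform distribution on $\{\pm1\}^N$. Let $\mathbb P'$ have density $\exp\Lambda=\prod_j(1+\eta\sigma_jh_j)$ with respect to $\mathbb P$.

Under $\mathbb P'$, the variable $Y=\langle h,v\rangle-\eta|v|_1$ is a sum of independent centered terms. Each nonzero term has kurtosis $(1+3\eta^2)/(1-\eta^2)\le3$, so $\mathbb E'Y^4\le3(\mathbb E'Y^2)^2$. The inequalities of Hölder and Cauchy–Schwarz give
$$\sqrt{\mathbb E'Y^2/3}\le\mathbb E'|Y|=2\,\mathbb E'\max\{Y,0\}\le2\sqrt{\mathbb E'Y^2\cdot\mathbb P'(Y>0)} .$$
Thus $\mathbb P'(Y>0)\ge1/12$. Furthermore,
$$\mathbb E'\Lambda=N\sum_{j\ge1}\frac{\eta^{2j}}{2j(2j-1)}\le\frac{r^2}2+1,\qquad \operatorname{Var}'\Lambda=N(1-\eta^2)\operatorname{artanh}^2\eta\le r^2 .$$
By Chebyshev's inequality, $\mathbb P'(\Lambda>r^2/2+1+5r)\le1/25$. Since $1/12-1/25>1/24$,
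$$\mathbb P(Y\ge0)\ge p:=\tfrac1{24}\exp(-r^2/2-1-5r).$$
Here $kp=\exp(s+11)/24\ge(N+1)^2$.

Half-spaces in $\mathbb R^N$ have VC dimension $N+1$. By Sauer's lemma [19], they cut out at most $(2^N+1)^{N+1}\le2^{(N+1)^2}$ subsets of $\{\pm1\}^N$. Draw $h^1,\dots,h^k$ independently from $\mathbb P$. The probability that they all miss $\{Y\ge0\}$ for some $v$ is at most $2^{(N+1)^2}\exp(-kp)<1$. $\square$

*Proof of Theorem 5.* The plants consist of delay lines. The signals $u_t,d_t,v_t$ have $N$ components in $\mathbb R^p$, written $v_t(1),\dots,v_t(N)$, and all signals vanish for $t<0$. Let $H_1,\dots,H_k$ be matrices with $N$ block columns, each of norm at most one. Let $D_1,\dots,D_\ell$ have $N$ block rows, each of norm at most one. Define
$$\begin{aligned}d_t(s)&=\Big(\sum_jD_jw^j_{t-s}\Big)(s),\qquad v_t=u_t+d_t,\qquad y_t=v_{t-1},\\
\xi_t&=\big(v_{t-N}(1),\,v_{t-N+1}(2),\,\dots,\,v_{t-1}(N)\big).\end{aligned}$$
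This has the form (3) if $x_t$ stores the previous $N$ values of $w$ and $v$. For small $\beta>0$, let
$$|(x_t,u_t)|^2_{M_i}=|H_i\xi_t|^2+\beta^2|(x_t,u_t)|^2 .$$

If $\delta\in\mathcal N_t$, then $d_\tau=0$ for $\tau<t$. Choose $\nu_\tau=-d_\tau$ for $\tau>t$. Then $v$ vanishes except at time $t$, and the components of $v_t=d_t$ reach $\xi$ at different times. Hence
$$\sum_\tau|H_i\xi_\tau|^2\le|d_t|^2\le\|\delta\|_1^2 .$$
The energy of $(x,\nu)$ is at most a constant times $\|\delta\|_1^2$, uniformly in $t$ and $T$. So (ii) holds with $\gamma=1+O(\beta)$, and $\gamma_0\le1+\varepsilon$ for small $\beta$.

For the lower bounds, let only $w_0$ be nonzero and put $\bar d=\sum_jD_jw_0^j$. Under any control law, $\varphi(\bar d)(s):=u_s(s)$ depends only on $\bar d(1),\dots,\bar d(s-1)$. Also $\xi_{N+1}=\bar d+\varphi(\bar d)$. By (4), a law with gain $\Gamma$ for all $(M,W)$ satisfies
$$\max_i\big|H_i\big(\bar d+\varphi(\bar d)\big)\big|\le\Gamma\sum_j|w_0^j| . \tag{16}$$

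For (a), take $N=k\ell$ and $p=2$, and identify $\mathbb R^2$ with $\mathbb C$. Let $U$ be the unitary Fourier matrix of order $N$, with its rows labelled by pairs $(i,j)$. Let $H_i$ consist of the rows $(i,\cdot)$ of $\sqrt k\,U$, and let $D_j$ consist of the columns $(\cdot,j)$ of $\sqrt\ell\,U^*$. The norm conditions hold because all entries of $U$ have modulus $N^{-1/2}$.

For a linear law, $\varphi$ is a strictly block triangular real matrix. The real $2N\times2N$ matrix $U(I+\varphi)U^*$ therefore has trace $2N$, so one of its diagonal entries is at least one. For the corresponding pair $(i,j)$, the matrix $H_i(I+\varphi)D_j$ has an entry of at least $\sqrt{k\ell}$. Now (16) gives $\Gamma\ge\sqrt{k\ell}$.

For (b), take $p=1$ and apply Lemma 6 with $\max\{k,\ell\}$ vectors. Put $H_i=(h^i)^\top$, or $H_1=I$ if $k=1$. Put $D_j=h^j$, or $D_1=I$ if $\ell=1$. In all cases
$$\max_i|H_iv|\ge\rho_k|v|_1/\sqrt N,\qquad \max_j|D_j^\top v|\ge\rho_\ell|v|_1/\sqrt N .$$
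The second inequality compares two support functions. It shows that every $\bar d$ with entries $\pm\rho_\ell/\sqrt N$ can be produced with $\sum_j|w_0^j|\le1$. Choose the signs one at a time so that $\bar d(s)\,\varphi(\bar d)(s)\ge0$. Then $|\bar d+\varphi(\bar d)|_1\ge\rho_\ell\sqrt N$, and the first inequality together with (16) gives $\Gamma\ge\rho_k\rho_\ell$.

It remains to obtain state feedback when $\ell=1$. Let $v_t=u_t+w_t$ and let $x_t$ store only the previous $N$ values of $v$. Then $x_{t+1}=Ax_t+B(u_t+w_t)$ with $A$ nilpotent. Read $\xi_t$ from the state and define the costs as before. Add a disturbance $\beta w'_t$ to the state equation, so that $G_1=[B\ \ \beta I]$, and take $C=I$.

A disturbance in $\mathcal N_t$ now leaves $x_0=\dots=x_t=0$. The input $\nu_\tau=-w_\tau$ for $\tau>t$ again verifies (ii) with $\gamma=1+O(\beta)$. The disturbance with $w_s(s)=\bar d(s)$ and all other entries zero gives (16) with right hand side $\Gamma|\bar d|$. This is the same inequality as before, because $D_1$ is orthogonal in both (a) and (b). Finally, $W=G_1G_1^\top\succ0$, and the coordinates $W^{-1/2}x$ make the disturbance weight equal to $I$. $\square$

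The advantage of adaptation is visible even for the scalar plant
$$x_{t+1}=u_t+w_t,\qquad y_t=x_t .$$
Divide the frequency axis into the bands $\Omega_i=\{\omega:(i-1)\pi/k\le|\omega|\le i\pi/k\}$, and ask for
$$\frac1{2\pi}\int_{\Omega_i}|\hat x(\omega)|^2d\omega\le\alpha\sum_t|w_t|^2\quad\text{for all }i\text{ and all }w\in\ell_2 . \tag{17}$$
For a stabilizing linear time-invariant law, the sensitivity function equals one at infinity, so the maximum principle forces $\alpha\ge1$. This is the waterbed effect.

Now fix $\varepsilon>0$. Weierstrass approximation and Fejér–Riesz factorization give real finite impulse response filters with gain at least one on $\Omega_i$ and squared $H_2$-norm below $(1+\varepsilon)/k$. Store past values of $x$ in the state. Let the $i$th cost be the squared output of the $i$th filter applied to $x$, plus a small positive definite term. Cancelling all disturbances after time $t$ leaves a single impulse in $x$, so (ii) holds with $\gamma^2=(1+\varepsilon)/k$. By Theorem 1, a nonlinear law attains (17) with
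$$\alpha=(1+\varepsilon)\frac{(\sqrt{2\ln k}+\sqrt3)^2}{k}.$$
For $k=1000$ and small $\varepsilon$, no band of the output receives more than three percent of the disturbance energy, whatever the disturbance.
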